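# A short proof of the pointwise rate in nonparametric empirical Bayes estimation of the Wishart matrix parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\dots,X_n,Y$ be independent $k\times k$ matrices, each conditionally Wishart with $r>k$ degrees of freedom and with its own parameter $\Sigma$ drawn from an unknown density $g$. Under two moment conditions on $g$, Pensky constructed for every $\varepsilon>0$ an empirical Bayes estimator whose mean square distance from the Bayes estimator is $O(n^{-1+\varepsilon})$ at each fixed $Y$.

We give a short proof of this result with a different estimator, based on Cramer's rule and one Gaussian integral. Its risk at each fixed $Y$ is $O(n^{-1}(\ln n)^{k(k+3)})$. No condition on $g$ is needed if $r\ge k+1$. If $k<r<k+1$, it suffices that $\det\Sigma$ have a finite prior mean.

## 1 Introduction

Let $\mathcal S$ be the space of symmetric $k\times k$ matrices, identified with $\mathbb R^K$, $K=k(k+1)/2$, through the entries on and above the diagonal. Let $\mathcal A\subset\mathcal S$ be the cone of positive definite matrices. For real $r>k$, the Wishart distribution with parameter $\Sigma\in\mathcal A$ has density

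$$q(x|\Sigma)=C_{k,r}(\det\Sigma)^{-r/2}(\det x)^{a}\,e^{-\operatorname{tr}(x\Sigma^{-1})/2},\qquad x\in\mathcal A,\quad a=\frac{r-k-1}{2}, \tag{1.1}$$

where $C_{k,r}$ is a normalizing constant. We write $I$ for the identity matrix and $\|\cdot\|$ for the Frobenius norm, and $x\succeq y$ means that $x-y$ is positive semidefinite. The letter $C$ denotes constants that depend only on $k$ and $r$.

In the empirical Bayes (EB) model of Robbins (1956), the pairs $(X_i,\Sigma_i)$ are independent, $\Sigma_i$ has an unknown density $g$, and $X_i$ has conditional density $q(\cdot|\Sigma_i)$. One sees $X_1,\dots,X_n$ and $X_{n+1}=Y$, and has to estimate $\Sigma_{n+1}$. Put

$$p(Y)=\int_{\mathcal A}q(Y|\Sigma)g(\Sigma)\,d\Sigma,\qquad F(Y)=\int_{\mathcal A}\Sigma\,q(Y|\Sigma)g(\Sigma)\,d\Sigma .$$

The Bayes rule for quadratic loss is $S(Y)=F(Y)/p(Y)$. The risk of an EB estimator $S_n$ at a fixed $Y\in\mathcal A$ is

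$$\Delta_n(Y)=\mathbf E\|S_n(Y)-S(Y)\|^2,$$

the expectation being over $X_1,\dots,X_n$. The estimator is pointwise asymptotically optimal if this risk tends to zero at every $Y$.

Pensky (1995) assumed that

$$\int_{\mathcal A}(\operatorname{tr}\Sigma)^2g(\Sigma)\,d\Sigma<\infty,\qquad \int_{\mathcal A}\det\Sigma\;g(\Sigma)\,d\Sigma<\infty. \tag{1.2}$$

Her main result is that for every positive integer $\mu$ and every even $m\ge2$ one can construct an estimator with

$$\Delta_n(Y)\le C(Y)\,n^{-\frac{\mu m}{(\mu+1)(m+K)}},\qquad Y\in\mathcal A, \tag{1.3}$$

where $C(Y)$ is finite and does not depend on $n$. Linear EB estimators for the same model were studied by Pensky and Kirtane (2000). Haff, Kim, Koo and Richards (2011) showed that the minimax rate for estimating $g$ itself over Sobolev classes is only logarithmic. In one-parameter exponential families, EB estimators based on kernel estimates of derivatives were studied by Singh (1979), and kernels of growing order were used by Li, Gupta and Liese (2005).

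Our purpose is a simpler proof of (1.3). The only assumption we make is

$$M<\infty,\qquad\text{where}\quad M=\begin{cases}0,& r\ge k+1,\\ \int_{\mathcal A}\det\Sigma\;g(\Sigma)\,d\Sigma,& k<r<k+1.\end{cases} \tag{1.4}$$

It follows from (1.2), and it holds for every prior when $r$ is an integer. Under (1.4) we obtain a single estimator with

$$\Delta_n(Y)=O\big(n^{-1}(\ln n)^{k(k+3)}\big)\qquad\text{for each fixed }Y\in\mathcal A. \tag{1.5}$$

This gives (1.3) for all $\mu$ and $m$ at once. The estimator differs from Pensky's, and we assert nothing about her particular kernels. All comparisons refer to the 1995 report. We have not had access to the text of the journal version, Pensky (1999), which may already contain a bound of the form (1.5), so we claim no priority for that rate.

We keep Pensky's scheme (see also Pensky (1997)): $F$ and $p$ are estimated separately, and the problem is reduced to finding kernels whose Laplace transforms approximate $\Sigma$ and $1$. The difficulty lies in the first kernel. She builds it from triangular square roots, Hermite and Bessel integrals, and $k$ systems of linear equations, and then estimates its variance by a further matrix integration. We replace these steps by Cramer's rule,

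$$\Sigma=\det\Sigma\cdot\operatorname{adj}(\Sigma^{-1}). \tag{1.6}$$

The adjugate is a polynomial in the entries of $\Sigma^{-1}$, so ordinary derivative kernels produce it. The factor $\det\Sigma$ is a Gaussian integral over $k$ vectors in the plane. The resulting kernel is bounded, because the annulus $\{v\in\mathbb R^2: t-h\le|v|^2\le t+h\}$ has area at most $2\pi h$ for every $t$.

The estimators of $p$ and $F$ are defined in Section 2, and their ratio is treated in Section 3. Section 4 comments on computation. All proofs are in Section 5.

## 2 Estimation of $p(Y)$ and $F(Y)$

We first work at $Y=I$. A linear change of variables will give the general case. For a scalar or matrix function $f$ on $\mathcal S$, write

$$\widehat f(\Sigma)=\int_{\mathcal S}f(t)\,e^{-\operatorname{tr}(t\Sigma^{-1})/2}\,dt=\int_{\mathcal S}f(t)\,e^{t\cdot\xi}\,dt .$$

Here $t\cdot\xi=\sum_{i\le j}t_{ij}\xi_{ij}$, with $\xi_{ii}=-\frac12(\Sigma^{-1})_{ii}$ and $\xi_{ij}=-(\Sigma^{-1})_{ij}$ for $i<j$. Suppose that the integral converges absolutely and that $f(t)=0$ unless $I+t\in\mathcal A$. Then the substitution $x=I+t$ in (1.1) gives

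$$\mathbf E\big[(\det X_1)^{-a}f(X_1-I)\,\big|\,\Sigma_1=\Sigma\big]=q(I|\Sigma)\,\widehat f(\Sigma). \tag{2.1}$$

This is Pensky's reduction. It shows that we need kernels $\psi$ and $\Psi$ with $\widehat\psi(\Sigma)\approx1$ and $\widehat\Psi(\Sigma)\approx\Sigma$.

Set

$$N=k+\lceil\ln n\rceil,\qquad h=\frac1{4k},\qquad Q=\{u\in\mathcal S:\ |u_{ij}|\le h\ \text{ for all } i,j\}.$$

The cube $Q$ has volume less than 1, and every $u\in Q$ has its eigenvalues in $[-\frac14,\frac14]$.

We use the standard construction of kernels from orthogonal polynomials (compare Tsybakov (2009), Section 1.2.2). The Chebyshev polynomials of the second kind satisfy

$$U_l(\cos\phi)=\frac{\sin(l+1)\phi}{\sin\phi},\qquad U_l(s)=\sum_{0\le i\le l/2}(-1)^i\binom{l-i}{l-2i}(2s)^{l-2i}. \tag{2.2}$$

For an integer $j\ge0$, let

$$\ell_j(s)=\frac2\pi\sqrt{1-s^2}\,\sum_{l=0}^{N-1}U_l^{(j)}(0)\,U_l(s),\qquad |s|\le1,$$

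and let $\ell_j=0$ elsewhere. For a multi-index $\nu=(\nu_{ij})_{i\le j}$, put

$$L_\nu(u)=\prod_{i\le j}h^{-1-\nu_{ij}}\,\ell_{\nu_{ij}}(u_{ij}/h).$$

This function vanishes outside $Q$. The symbols $|\nu|$, $\nu!$ and $\xi^\nu$ have their usual meaning.

**Lemma 1.** *If $|\nu|<N$, then $|L_\nu|\le(8kN)^{K+|\nu|}$ and, for all $\Sigma\in\mathcal A$,*

$$|\widehat L_\nu(\Sigma)-\xi^\nu|\le(8kN)^{K+|\nu|}\,2^{-N}e^{\operatorname{tr}(\Sigma^{-1})/4}.$$

The factor $\det\Sigma$ in (1.6) comes from the operator

$$\mathcal RL(t)=(2\pi)^{-k}\int_{\mathbb R^{k\times2}}L(t-zz^{\mathsf T})\,dz,\qquad t\in\mathcal S. \tag{2.3}$$

Up to normalization, this is convolution with one of the classical Riesz measures of the cone (Faraut and Korányi (1994), Chapter VII). None of their theory is needed here.

**Lemma 2.** *Let $L$ be bounded, measurable and zero outside $Q$. Then $\mathcal RL(t)=0$ unless $I+t\succeq\frac34I$, and*

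$$\sup|\mathcal RL|\le h^k\sup|L|,\qquad \widehat{\mathcal RL}(\Sigma)=\det\Sigma\cdot\widehat L(\Sigma),$$

*the integrals being absolutely convergent for all $\Sigma\in\mathcal A$.*

Expanding the cofactors gives $\operatorname{adj}(\Sigma^{-1})=\sum_{|\nu|=k-1}A_\nu\xi^\nu$, with symmetric matrices $A_\nu$ that depend only on $k$ and $\nu$. (For $k=1$ the adjugate is 1.) Our kernels are

$$\psi=L_0,\qquad \Psi=\sum_{|\nu|=k-1}A_\nu\,\mathcal RL_\nu .$$

For $Y\in\mathcal A$, let $Y^{1/2}$ be its positive definite square root, and put $X_i^*=Y^{-1/2}X_iY^{-1/2}$ and $c_Y=(\det Y)^{-(k+1)/2}$. Define

$$p_n(Y)=\frac{c_Y}{n}\sum_{i=1}^n(\det X_i^*)^{-a}\,\psi(X_i^*-I),$$

$$F_n(Y)=\frac{c_Y}{n}\sum_{i=1}^n(\det X_i^*)^{-a}\;Y^{1/2}\,\Psi(X_i^*-I)\,Y^{1/2}.$$

Their mean square errors are $\sigma_n(Y)=\mathbf E(p_n(Y)-p(Y))^2$ and $\varrho_n(Y)=\mathbf E\|F_n(Y)-F(Y)\|^2$.

**Theorem 1.** *Let $r>k$ and assume (1.4). For every $Y\in\mathcal A$, the matrix $F(Y)$ is finite and $0<p(Y)<\infty$. Moreover, for all $n\ge1$,*

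$$\sigma_n(Y)\le C\,c_Y^2\,\frac{N^{2K}}{n},\qquad \varrho_n(Y)\le C\,c_Y^2\,\|Y\|^2\Big(1+\frac{M}{\det Y}\Big)^2\,\frac{N^{2K+2k-2}}{n}. \tag{2.4}$$

Thus both errors are $O(n^{-m/(m+K)})$ for every $m$. These are the rates in Theorem 1 of Pensky (1995), with different factors depending on $Y$.

## 3 EB estimation of the matrix parameter

We bound the denominator from below, a familiar device in EB estimation (see, for example, Zhang (1997)). For $\tau>0$, let

$$S_n(Y)=\frac{F_n(Y)}{\max\{p_n(Y),\tau\}} .$$

**Theorem 2.** *Let $r>k$ and assume (1.4). For all $Y\in\mathcal A$, $n\ge1$ and $\tau>0$,*

$$\Delta_n(Y)\le3\tau^{-2}\big\{\varrho_n(Y)+\|S(Y)\|^2\sigma_n(Y)\big\}+3\|S(Y)\|^2\,\mathbf 1\{p(Y)<\tau\}. \tag{3.1}$$

*If $\tau=1/N$, there is a finite $C(Y)$, depending on $Y,g,k,r$ but not on $n$, such that*

$$\Delta_n(Y)\le C(Y)\,\frac{(k+\lceil\ln n\rceil)^{k(k+3)}}{n},\qquad n\ge1. \tag{3.2}$$

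*In particular, the estimator with $\tau=1/N$ is pointwise asymptotically optimal and satisfies (1.3) for all $\mu$ and $m$.*

If $\tau=\delta^{1/\mu}$, the indicator in (3.1) is at most $\delta^2p(Y)^{-2\mu}$. So our estimator also satisfies the inequality in Theorem 2 of Pensky (1995), with the constant 3.

## 4 Remarks on computation

No equations have to be solved to obtain the kernels. Each $\ell_j$ is a finite sum with coefficients given by (2.2), and the $A_\nu$ are read off from the cofactors. On the other hand, a value of $\Psi$ requires the integral (2.3) over a bounded region of $\mathbb R^{2k}$, while Pensky's kernel requires no such integration. We have not optimized the constants, and we make no claim about small samples.

For $k=1$ the kernel is $\Psi(t)=\frac12\int_{-\infty}^t\psi(u)\,du$. Then $F_n$ is a smoothed empirical version of the known formula $F(y)=\frac12\int_y^\infty(y/x)^ap(x)\,dx$ for scale exponential families (compare Singh and Wei (1992)).

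## 5 Proofs

**Proof of Lemma 1.** By (2.2), $\sqrt{1-s^2}\,|U_l(s)|\le1$ on $[-1,1]$, and the coefficient of $s^j$ in $U_l$ has modulus at most $2^j\binom lj$. Hence $|U_l^{(j)}(0)|\le(2N)^j$ for $l<N$, and $|\ell_j|\le(2N)^{j+1}$. Since $2N/h=8kN$, the bound on $|L_\nu|$ follows.

By the orthogonality of sines, the $U_l$ are orthonormal for the weight $\frac2\pi\sqrt{1-s^2}$. Thus $\int\ell_j(s)P(s)\,ds=P^{(j)}(0)$ for $P=U_0,\dots,U_{N-1}$, and so for every polynomial $P$ of degree less than $N$. Applying this in each coordinate, we get

$$\int L_\nu(u)\,\frac{u^\beta}{\beta!}\,du=\mathbf 1\{\beta=\nu\},\qquad |\beta|<N.$$

The Taylor polynomial $T(u)=\sum_{i<N}(u\cdot\xi)^i/i!=\sum_{|\beta|<N}u^\beta\xi^\beta/\beta!$ therefore satisfies $\int L_\nu T\,du=\xi^\nu$. For $u\in Q$ we have $2|u\cdot\xi|=|\operatorname{tr}(u\Sigma^{-1})|\le\frac14\operatorname{tr}(\Sigma^{-1})$, so

$$|e^{u\cdot\xi}-T(u)|\le\sum_{i\ge N}\frac{|u\cdot\xi|^i}{i!}\le2^{-N}e^{2|u\cdot\xi|}\le2^{-N}e^{\operatorname{tr}(\Sigma^{-1})/4}.$$

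Multiply by $|L_\nu(u)|$ and integrate over $Q$. ∎

**Proof of Lemma 2.** Suppose that $u=t-zz^{\mathsf T}$ lies in $Q$. Then $I+t\succeq I+u\succeq\frac34I$, which proves the first assertion. Also, each of the $k$ rows $z_i\in\mathbb R^2$ of $z$ satisfies

$$t_{ii}-h\le|z_i|^2\le t_{ii}+h,$$

and so lies in a set of area at most $2\pi h$. The integrand in (2.3) thus vanishes outside a set of volume at most $(2\pi h)^k$, which gives the bound on $\mathcal RL$.

Finally, the substitution $t=u+zz^{\mathsf T}$ for fixed $z$ yields

$$\widehat{\mathcal RL}(\Sigma)=\widehat L(\Sigma)\cdot(2\pi)^{-k}\int_{\mathbb R^{k\times2}}e^{-\operatorname{tr}(z^{\mathsf T}\Sigma^{-1}z)/2}\,dz=\widehat L(\Sigma)\det\Sigma,$$

because each of the two columns of $z$ contributes $(2\pi)^{k/2}(\det\Sigma)^{1/2}$. The same computation with $|L|$ proves absolute convergence and justifies the use of Fubini's theorem. ∎

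**Proof of Theorem 1.** *Reduction to $Y=I$.* Put $\Sigma^*=Y^{-1/2}\Sigma Y^{-1/2}$. By (1.1),

$$q(Y^{1/2}xY^{1/2}|\Sigma)=c_Y\,q(x|\Sigma^*).$$

A linear map has constant Jacobian, so the pairs $(X_i^*,\Sigma_i^*)$ follow the same model with another prior, for which $M^*=M/\det Y$. Taking $x=I$ gives $p(Y)=c_Yp^*(I)$ and $F(Y)=c_YY^{1/2}F^*(I)Y^{1/2}$. The estimators obey the same relations by definition. Since $\|Y^{1/2}BY^{1/2}\|\le\|Y\|\,\|B\|$ for every matrix $B$, it suffices to treat $Y=I$.

*Bias.* Lemmas 1 and 2, together with (1.6), give

$$\begin{aligned}|\psi|&\le CN^{K}, & |\widehat\psi(\Sigma)-1|&\le CN^{K}2^{-N}e^{\operatorname{tr}(\Sigma^{-1})/4},\\ \|\Psi\|&\le CN^{K+k-1},\qquad & \|\widehat\Psi(\Sigma)-\Sigma\|&\le CN^{K+k-1}2^{-N}e^{\operatorname{tr}(\Sigma^{-1})/4}\det\Sigma.\end{aligned} \tag{5.1}$$

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\Sigma^{-1}$. The function

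$$w(\Sigma)=q(I|\Sigma)\,e^{\operatorname{tr}(\Sigma^{-1})/4}=C_{k,r}\prod_{j=1}^k\lambda_j^{r/2}e^{-\lambda_j/4}$$

is bounded. If $r\ge k+1$, then $w(\Sigma)\det\Sigma$ is bounded too, because $r/2-1\ge0$. So in all cases

$$\int w\,g\,d\Sigma\le C,\qquad\int w\det\Sigma\;g\,d\Sigma\le C(1+M). \tag{5.2}$$

By (1.6), $\|\Sigma\|\le C(\operatorname{tr}\Sigma^{-1})^{k-1}\det\Sigma\le Ce^{\operatorname{tr}(\Sigma^{-1})/4}\det\Sigma$. Hence (5.2) shows that $p(I)$ and $F(I)$ are finite, and $p(I)>0$ since $q>0$. Now average (2.1) over $\Sigma$, with $f=\psi$ and with $f=\Psi$. From (5.1) and (5.2),

$$|\mathbf Ep_n(I)-p(I)|\le CN^K2^{-N},\qquad\|\mathbf EF_n(I)-F(I)\|\le C(1+M)N^{K+k-1}2^{-N}.$$

These expectations exist by the second moment bounds that follow.

*Variance.* The weight $(\det x)^{-2a}$ is bounded on the compact set $I+Q\subset\mathcal A$. So $\operatorname{Var}p_n(I)\le CN^{2K}/n$ by (5.1).

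Where $\Psi(x-I)\ne0$, Lemma 2 gives $\det x\ge(3/4)^k$. If $r\ge k+1$, then $a\ge0$ and the weight is again bounded there. If $k<r<k+1$, then $0<-2a<1$ and the weight is at most $1+\det x$. In that case $\mathbf E\det X_1=(C_{k,r}/C_{k,r+2})M$, because the density (1.1) with $r+2$ in place of $r$ integrates to 1. In both cases (5.1) yields

$$\mathbf E\|F_n(I)-\mathbf EF_n(I)\|^2\le\frac1n\,\mathbf E\big[(\det X_1)^{-2a}\|\Psi(X_1-I)\|^2\big]\le C(1+M)\frac{N^{2K+2k-2}}{n}.$$

Adding the squared biases and using $4^{-N}\le1/n$, we obtain (2.4). ∎

**Proof of Theorem 2.** Omit the argument $Y$ and put $d=\max\{p_n,\tau\}$. Since $F=pS$,

$$S_n-S=\frac{(F_n-F)+(p-d)S}{d}.$$

The map $s\mapsto\max\{s,\tau\}$ is 1-Lipschitz, so $|p-d|\le|p_n-p|+\tau\mathbf 1\{p<\tau\}$. As $d\ge\tau$, it follows that

$$\|S_n-S\|\le\tau^{-1}\|F_n-F\|+\tau^{-1}\|S\|\,|p_n-p|+\|S\|\,\mathbf 1\{p<\tau\}.$$

Squaring and taking expectations proves (3.1).

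Now let $\tau=1/N$. If $p<1/N$, then $n\le e^N\le e^{1/p}$, so the indicator is always at most $e^{1/p}/n$. Insert (2.4) into (3.1) and note that $2K+2k=k(k+3)$. This gives (3.2) with

$$C(Y)=C\,c_Y^2\Big\{\|Y\|^2\Big(1+\frac M{\det Y}\Big)^2+\|S(Y)\|^2\Big\}+3\|S(Y)\|^2e^{1/p(Y)}.$$

Since $\mu m/((\mu+1)(m+K))<1$, the bound (1.3) follows after multiplying $C(Y)$ by a factor that depends only on $k$, $\mu$ and $m$. ∎
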